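# Approximation cones for hierarchical multi-criteria optimization: limits without convexity and sharp rates for convex polynomial models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hierarchical multi-criteria problems arise in proton treatment planning when physical dose takes priority over linear energy transfer. Schubert and Teichert solve them with polyhedral approximation cones. For convex bi-level problems that satisfy a non-degeneracy condition, they showed that the resulting Pareto fronts decrease to the true front.

We give simplicial cones for which this monotone convergence holds for every problem and any number of levels. Convergence in the Hausdorff metric is stronger and can fail even for convex problems. For bi-level problems with compact image, we determine the smallest Hausdorff limit attainable within a natural class of closed cones, and we give cones that attain it.

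Our main result is a Hausdorff rate for convex polynomial problems, and for the usual convex dose models, on compact feasible sets. For a polynomial bi-level problem, the error at cone parameter $\epsilon$ is $O(\epsilon^{1/(\kappa(ed-1))})$. Here $e$ is the largest degree of a lower level objective, $d$ is the product of the degrees of the constraints, and $\kappa$ is the product of the halved degrees of those upper level objectives that are not sums of convex functions of linear forms. If $ed=1$, the error vanishes for small $\epsilon$. The exponent cannot be improved. With more levels, the errors of the individual levels add.

**Short running title—** Approximation cones for hierarchical MCO

**Keywords—** bi-level optimization, multi-criteria optimization, domination cone, Pareto front approximation, convergence rate

## 1 Introduction

A proton treatment plan is judged by groups of criteria of unequal rank. Physical dose comes first, and linear energy transfer (LET) is improved afterwards [Unkelbach et al., 2016]. Let $X$ be the set of plans, $F$ the vector of dose objectives and $\phi$ the vector of LET objectives. A planner would like to see the outcomes of

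$$\min_{x\in X}\ \phi(x)\quad\text{s.t.}\quad F(x)\le F(z^*) \tag{1}$$

for all plans $z^*$ that are Pareto efficient for $F$.

The idea of turning a bi-level problem into a multi-criteria optimization (MCO) problem with a special order is due to [Fliege and Vicente, 2006]. It was extended to vector-valued levels in [Ruuska et al., 2012].

The closest earlier work is [Schubert and Teichert, 2023], whose statements we cite from the preprint version. Their Theorem 2.1 reduces a class of problems containing (1) to an MCO problem with a non-closed domination cone. They approximate this cone by polyhedral cones $C_{B(\mathcal E)}$. Their Theorem 2.2 states that the corresponding fronts converge to the true one as $\mathcal E\to0$, provided the problem is convex and satisfies the non-degeneracy condition of their Lemma 3. No rate is given, and they ask whether and how an approximation cone can be used without convexity. Their proof also asserts convergence in the Hausdorff metric. We will see that this assertion is false in general.

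Quantitative results exist for a scalar upper level. Linear lexicographic problems are solved exactly by a weighted sum [Sherali and Soyster, 1983]. In [Chen et al., 2024], penalty estimates are derived for one objective on each level from an assumed Hölderian error bound. The authors of [Chen et al., 2025] optimize one function over a weakly efficient set. They obtain an error bound from subanalyticity, with an exponent that is not explicit in general.

Explicit error bounds are known for a fixed system of convex quadratic [Wang and Pang, 1994] or convex polynomial inequalities [Borwein et al., 2014]. A tight exponent in terms of degree and dimension was recently given in [arXiv:2612.36997, 2026]. These bounds do not suffice here. We need uniformity along the whole lower level front, and we must control the efficient points of the upper level as well as its feasible points.

In this work, we strengthen the convergence theorem of Schubert and Teichert in three steps.

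- Theorem 2.1 gives monotone convergence with no hypothesis on the problem, after a change of cone.
- Theorem 2.2 answers their question on non-convex problems in the Hausdorff metric, for two levels and compact image. It gives a necessary and sufficient condition for convergence within a class of cones that includes theirs.
- Theorem 2.3, the main result, gives a rate for convex polynomial and dose-type problems with compact feasible set and any number of levels. It needs no constraint qualification, and the exponents do not depend on the number of variables. Theorem 3.1 shows that they are optimal.

Section 2 introduces the cones and proves the convergence theorems. Section 3 contains the counterexamples, the lower bound and the application to treatment planning. Two elementary lemmas are proved in the appendix.

## 2 Materials and Methods

### 2.1 Terms and Definitions

We write $\|y\|$ for the Euclidean norm of a vector, $\bar y$ for the mean of its entries and $\mathbf 1$ for a vector of ones. Inequalities between vectors are componentwise. Closure, interior and Hausdorff distance are denoted by $cl$, $int$ and $d_H$. A cone is proper if it is convex, contains $0$ and contains no line.

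**Definition 2.1.** *The Pareto front of $\mathcal Y\subseteq\mathbb R^n$ for a proper cone $K$ is*

$$P_K=\{y\in\mathcal Y:\ y-y'\notin K\setminus\{0\}\text{ for all }y'\in\mathcal Y\}.$$

*A point $x\in Z$ is efficient for a vector function $\Psi$ on $Z$ if no $x'\in Z$ satisfies $\Psi(x')\le\Psi(x)$ and $\Psi(x')\ne\Psi(x)$.*

If $\mathcal Y$ is compact and $K$ is closed and proper, then

$$\mathcal Y\subseteq P_K+K. \tag{2}$$

To see this, minimize a functional from the interior of the dual cone over $\mathcal Y\cap(y-K)$.

**Definition 2.2.** *A hierarchical problem with $m\ge2$ levels consists of a non-empty set $X$ and a function $f=(f^1,\dots,f^m)$ with blocks $f^k:X\to\mathbb R^{n_k}$. Let $\mathcal Y=f(X)$. Let $C$ consist of $0$ and all vectors whose first non-zero block is non-negative. The true front is $P=P_C$, and the solution set is $X^*=f^{-1}(P)$.*

For $m=2$ we write $f=(F,\phi)$ and $y=(l,u)\in\mathbb R^L\times\mathbb R^U$. Then $X^*$ is the set of all efficient solutions of (1), for all choices of $z^*$. Up to the order of the blocks, $C$ is the single level reduction cone of [Schubert and Teichert, 2023] for the standard orders. Their general reduced problem is obtained by letting $X$ be the joint feasible set of both levels.

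For the rates we need two classes of functions. For a finite set $A\subset\mathbb R^N$, put $|x|_A=\max_{a\in A}|a^Tx|$, with $|x|_\emptyset=0$.

**Definition 2.3.** *A function $\psi:\mathbb R^N\to\mathbb R$ is voxelwise convex if it is a finite sum of terms $\chi(a^Tx)$ with $\chi:\mathbb R\to\mathbb R$ convex.*

*A convex function $\psi:\mathbb R^N\to\mathbb R$ has order $d\ge1$ if $\psi(x)=b^Tx+\psi_0(x)$, where $\psi_0$ depends only on the values $a^Tx$ for $a$ in a finite set $A$, and if on every bounded set there is $\gamma>0$ with*

$$\psi\Big(\frac{x+z}2\Big)\le\frac{\psi(x)+\psi(z)}2-\gamma\,|x-z|_A^{\,d}. \tag{3}$$

Affine functions have order 1, with $A=\emptyset$. A function of order $d$ also has every larger order. Convex quadratic functions are voxelwise convex, by diagonalization. Since $\psi_0$ is locally Lipschitz and $|\cdot|_A$ is a norm on the span of $A$, on every bounded set there is a constant $c$ with

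$$|\psi(x)-\psi(z)-b^T(x-z)|\le c\,|x-z|_A. \tag{4}$$

The next lemma is known in substance. Compare [Yang, 2009] for part i and [Tseng, 2009] for part ii. A proof is given in the appendix.

**Lemma 1.**

*i. A convex polynomial of degree at most $d$ has order $d$.*

*ii. Let $\psi$ be voxelwise convex or have an order. Let $x_j\to x$, $z\in\mathbb R^N$ and $h=(z-x)/2$. Then for all large $j$,*

$$\psi(x_j+h)-\psi(x_j)\le\tfrac12\big(\psi(z)-\psi(x)\big). \tag{5}$$

*If $X$ is defined by finitely many inequalities $G_i\le0$ with such functions, and $x_j,z\in X$, then $x_j+h\in X$ for all large $j$.*

We also use the bound of [Hoffman, 1952]. For every matrix $B$ there is a constant $c$ with the following property. Whenever the system $Bg\le\beta$ is solvable, the distance of any point from its solution set is at most $c$ times the largest constraint violation at that point.

### 2.2 Theoretical properties of the approximation cones

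The cone $C_{B(\mathcal E)}$ is generated by the unit vectors and the columns of $\binom{\mathcal E}{-I}$, where $\mathcal E$ is a positive $L\times U$ matrix. It accepts a loss on the upper level only in return for a gain in every lower level objective. On the segment $\mathcal Y=\{(l_1,l_2,u)=(t,0,-t):0\le t\le1\}$, its front is therefore all of $\mathcal Y$, although $P=\{0\}$. Our cone asks only for a gain in the mean, with no lower level objective getting worse.

**Definition 2.4.** *For $\epsilon\in(0,1]^{m-1}$ let $\lambda_1=1$ and $\lambda_{k+1}=\epsilon_k\lambda_k$. Define*

$$(T_\epsilon y)^k_i=\sum_{j<k}\lambda_j\bar y^j+\lambda_ky^k_i,\qquad K_\epsilon=\{y:T_\epsilon y\ge0\}. \tag{6}$$

*We write $P_\epsilon=P_{K_\epsilon}$ and $X_\epsilon=f^{-1}(P_\epsilon)$.*

The map $T_\epsilon$ is triangular and invertible. Hence $K_\epsilon$ is simplicial, and its dual has non-empty interior. The set $X_\epsilon$ is the ordinary efficient set of $T_\epsilon f$. This function has as many components as $f$ and is convex if $f$ is, so standard MCO methods apply to it.

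For $m=2$ we have $K_\epsilon=\{(l,u):l\ge0,\ \bar l\,\mathbf 1+\epsilon u\ge0\}$. This cone contains $C_{B(\mathcal E)}$ if no entry of $\mathcal E$ is smaller than $\epsilon$.

**Lemma 2.** *If $\epsilon'\le\epsilon$, then $\mathbb R^n_{\ge0}\subseteq K_\epsilon\subseteq K_{\epsilon'}\subseteq C$. Let $y\in C$ have first non-zero block $k$. If $k=m$ or $\bar y^k\ge m\epsilon_k\|y\|$, then $y\in K_\epsilon$.*

The proof is in the appendix. The first convergence theorem follows directly from the two lemmas.

**Theorem 2.1.**

*i. For every hierarchical problem, the sets $P_\epsilon$ decrease as $\epsilon$ decreases, and $\bigcap_\epsilon P_\epsilon=P$.*

*ii. Let $X$ be compact and defined by finitely many inequalities. Suppose that each constraint and each objective is voxelwise convex or has an order. Then $d_H(P_\epsilon,P)\to0$ as $\epsilon\to0$.*

*Proof.* By Lemma 2, the cones $K_\epsilon$ increase to $C$. A point is thus dominated for $C$ exactly if it is dominated for some $K_\epsilon$. This proves i.

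For ii, let $x_j\in X_\epsilon$ converge to $x$, and suppose that $z\in X$ dominates $x$ for $T_\epsilon f$. Inequality (5) passes to non-negative combinations of functions. So for large $j$ the point $x_j+(z-x)/2$ is feasible and dominates $x_j$, a contradiction. Hence $X_\epsilon$ and $P_\epsilon$ are compact. A decreasing family of non-empty compact sets converges to its intersection in the Hausdorff metric. $\square$

For general problems, $P_\epsilon$ may contain points far from $P$ for every $\epsilon$. We now determine which limit points are unavoidable. For the rest of this subsection, $m=2$ and $\mathcal Y$ is compact.

**Definition 2.5.** *A sequence of closed proper cones $K^\nu$ is admissible if $\mathbb R^{L+U}_{\ge0}\subseteq K^\nu\subseteq\mathbb R^L_{\ge0}\times\mathbb R^U$ and every $y\notin C$ belongs to only finitely many $K^\nu$.*

The second inclusion says that a dominating point is never worse in a lower level objective. All sequences of cones $C_{B(\mathcal E)}$ or $K_\epsilon$ are admissible.

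To obtain the best admissible sequences, we dilate the upper level cone in the manner of [Henig, 1982]. For $0<\delta\le1$ put

$$M_\delta u=u+\delta\bar u\mathbf 1,\qquad H_\delta=\{u:M_\delta u\ge0\},\qquad K_{\epsilon,\delta}=\{(l,u):(l,M_\delta u)\in K_\epsilon\}. \tag{7}$$

The map $M_\delta$ is invertible, and $\bar u\ge0$ on $H_\delta$. Hence the cones $H_\delta$ are closed and proper, and they decrease to $\mathbb R^U_{\ge0}$ as $\delta\to0$. Each contains $\mathbb R^U_{\ge0}\setminus\{0\}$ in its interior. A sequence of cones $K_{\epsilon,\delta}$ is admissible if $\delta\to0$. We denote their fronts by $P_{\epsilon,\delta}$.

Let $E_\delta$ be the front for $\mathbb R^L_{\ge0}\times H_\delta$. As in [Benson, 1978], we measure lower level inefficiency by

$$\operatorname{gap}(l,u)=\max\{\bar l-\bar l':(l',u')\in\mathcal Y,\ l'\le l\}.$$

With $E_{\delta,\eta}=\{y\in E_\delta:\operatorname{gap}(y)\le\eta\}$, define

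$$R_\delta=\bigcap_{\eta>0}cl(E_{\delta,\eta}),\qquad R=cl\Big(\bigcup_{\delta}R_\delta\Big). \tag{8}$$

**Theorem 2.2.** *Consider a bi-level problem with compact image $\mathcal Y$.*

*i. We have $P\subseteq R$. Every admissible sequence satisfies $\sup_{y\in R}\operatorname{dist}(y,P_{K^\nu})\to0$.*

*ii. There is a positive function $\epsilon_0$ such that $d_H(P_{\epsilon,\delta},R)\to0$ whenever $\delta\to0$ and $\epsilon\le\epsilon_0(\delta)$. If $\mathcal Y$ is semialgebraic, the choice $\epsilon=\exp(-1/\delta)$ gives this convergence.*

*iii. An admissible sequence with $d_H(P_{K^\nu},P)\to0$ exists if and only if $R=cl(P)$.*

*iv. Suppose that for every $(l,u)\in\mathcal Y$ and every sequence of non-dominated lower level points $l_j\to l$ there are $(l_j,u_j)\in\mathcal Y$ with $u_j\to u$. Then $R=cl(P)$. In particular, this holds if $L=1$.*

*Proof.* For i, let $y=(l,u)\in P$. By (2) there is $y_\delta\in E_\delta$ with $y-y_\delta\in\mathbb R^L_{\ge0}\times H_\delta$. Since $l$ is non-dominated, $y_\delta$ has lower part $l$ and gap zero. So $y_\delta\in R_\delta$. Any cluster point $(l,u')$ for $\delta\to0$ satisfies $u'\le u$, and therefore equals $y$. Hence $P\subseteq R$.

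Now fix $\delta$ and an admissible sequence. We claim that for large $\nu$, every $v\ne0$ with $(0,v)\in K^\nu$ lies in $int(H_\delta)$. Otherwise a subsequence of offending unit vectors $v_\nu$ converges to some $v\notin int(H_\delta)$, so $v\not\ge0$. Choose $t>0$ with $v+t\mathbf 1\not\ge0$. Eventually $v+t\mathbf 1\ge v_\nu$. Then $(0,v+t\mathbf 1)$ lies outside $C$ and in infinitely many $K^\nu$, which is excluded.

Take such a large $\nu$ and $y\in R_\delta$. There are $y_j\in E_\delta$ with $y_j\to y$ and $\operatorname{gap}(y_j)\to0$. Choose $y_j'\in P_{K^\nu}$ with $y_j-y_j'\in K^\nu$. The lower part of this difference is non-negative, and its mean is at most $\operatorname{gap}(y_j)$. Along a subsequence, therefore, $y_j-y_j'\to(0,v)\in K^\nu$. If $v\ne0$, then $v\in int(H_\delta)$, which contradicts $y_j\in E_\delta$ for large $j$. Thus $R_\delta\subseteq cl(P_{K^\nu})$.

The sets $R_\delta$ increase as $\delta\to0$, and their union is dense in the compact set $R$. So $d_H(R_\delta,R)\to0$, and i follows.

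For ii, let $\beta=1+2\operatorname{diam}\mathcal Y$. The cone $K_{\epsilon,\delta}$ contains $\mathbb R^L_{\ge0}\times H_\delta$. If $\operatorname{gap}(y)>\beta\epsilon$, then a point attaining the gap dominates $y$ for $K_{\epsilon,\delta}$. Consequently

$$P_{\epsilon,\delta}\subseteq E_{\delta,\beta\epsilon}. \tag{9}$$

Let $\eta_0(\delta)$ be the supremum of those $\eta\in(0,1]$ for which all points of $E_{\delta,\eta}$ are within distance $\delta$ of $R_\delta$. It is positive by compactness. Put $\epsilon_0=\eta_0/(2\beta)$. For $\epsilon\le\epsilon_0(\delta)$, inclusion (9) places $P_{\epsilon,\delta}$ within distance $\delta$ of $R$. Part i supplies the other half of the Hausdorff convergence.

If $\mathcal Y$ is semialgebraic, so is the function $\eta_0$, by the Tarski–Seidenberg theorem. A positive semialgebraic function of one variable is bounded below by a power of $\delta$ near $0$ [Bochnak et al., 1998, Chapter 2]. Hence $\exp(-1/\delta)\le\epsilon_0(\delta)$ for small $\delta$.

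Part iii follows from i and ii.

For iv, let $y=(l,u)\in R_\delta$, and take $y_j=(l_j,u_j)\in E_\delta$ as above. Choose non-dominated lower level points $l_j'\le l_j$. Then $l_j'\to l$, so there are $(l_j',u_j')\in\mathcal Y$ with $u_j'\to u$. Choose $(l_j',u_j'')\in P$ with $u_j''\le u_j'$. Along a subsequence, $u_j''\to u''\le u$. If $u''\neq u$, then $u_j-u_j''\in int(H_\delta)$ for large $j$, contrary to $y_j\in E_\delta$. Hence $y\in cl(P)$. For $L=1$ there is only one non-dominated lower level point, so the hypothesis is satisfied. $\square$

Thus the cones $K_{\epsilon,\delta}$ recover the true front whenever any admissible sequence does.

### 2.3 Rate of convergence

We return to $m$ levels and make the following assumption.

**Assumption 2.1.**

*(a) The set $X=\{x\in\mathbb R^N:G_i(x)\le0,\ i=1,\dots,I\}$ is non-empty and compact, and $G_i$ has order $d_i$.*

*(b) For $k<m$, every objective of level $k$ has order $e_k$.*

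*(c) Every objective of the levels $2,\dots,m$ is voxelwise convex or a convex polynomial.*

By Lemma 1, this covers every convex polynomial problem with non-empty compact feasible set. Put

$$d=\prod_{i=1}^I d_i,\qquad D_k=e_kd,\qquad \kappa_k=\prod_\psi\frac{\deg\psi}2. \tag{10}$$

The last product runs over the objectives $\psi$ of the levels above $k$ that are not voxelwise convex. Each factor exceeds 1, and $\kappa_m=1$. Affine constraints do not contribute to $d$. From now on, $c$ denotes positive constants that depend only on the problem and may change from line to line.

Let $\mathcal A$ be a finite set containing the unit vectors and all vectors $a$ and $b$ used to represent the constraints and objectives as in Definition 2.3. For $S\subseteq\mathcal A$ and $z\in X$, we call

$$X(z,S)=\{x\in X:|x-z|_S=0\}$$

a *slice*. Our aim is to move efficient points from one slice to another.

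Write $g\sqsubseteq v$ if $a^Tg$ lies between $0$ and $a^Tv$ for all $a\in\mathcal A$. If $g\sqsubseteq z-x$, then

$$\psi(x+g)+\psi(z-g)\le\psi(x)+\psi(z) \tag{11}$$

for every voxelwise convex $\psi$ built from $\mathcal A$. This follows by applying convexity to each term. Such exchanges underlie the proximity results of [Hochbaum and Shanthikumar, 1990] for linear constraints. The next lemma makes them available under nonlinear constraints and for polynomial objectives.

**Lemma 3.** *Let Assumption 2.1 hold, and let $1\le k\le m$. For all $x,z\in X$ and $S\subseteq\mathcal A$ there is $g\sqsubseteq z-x$ such that $|g|_S=0$, the points $x+g$ and $z-g$ lie in $X$, inequality (11) holds for all objectives of the levels above $k$, and*

$$\Big\|g-\frac{z-x}2\Big\|\le c\,|z-x|_S^{1/(d\kappa_k)}.$$

*Proof.* Put $h=(z-x)/2$, $\mu=x+h$ and $\Delta=|z-x|_S$. For $g\sqsubseteq2h$, the points $x+g$ and $z-g$ equal $\mu\pm(g-h)$. They lie in a fixed box containing $X$.

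There are finitely many requirements on $g$ that do not follow from $g\sqsubseteq 2h$ and $|g|_S=0$:

- For each constraint, we need $G_i(x+g)\le0$ and $G_i(z-g)\le0$. This requirement has exponent $d_i$.
- For each objective $\psi$ counted in $\kappa_k$, we need (11). We give this requirement a new index $i$ and the exponent $d_i=\deg\psi/2$.

Let $A_i$ and $b_i$ be the data of Definition 2.3 for the function in requirement $i$.

There is $\gamma>0$ such that requirement $i$ is met by every $g\sqsubseteq 2h$ with

$$\|g-h\|\le\gamma\,|h|_{A_i}^{d_i}. \tag{12}$$

For a constraint, this holds because (3) gives $G_i(\mu)\le-\gamma'|h|_{A_i}^{d_i}$ with some $\gamma'>0$, and $G_i$ is Lipschitz on the box. For an objective, Taylor's formula and (3) give

$$\psi(x+g)+\psi(z-g)\le2\psi(\mu)+c\|g-h\|^2\le\psi(x)+\psi(z)-\gamma'|h|_{A_i}^{2d_i}+c\|g-h\|^2.$$

For a set $J$ of requirements, let $d_J=\prod_{i\in J}d_i$. We prove the following by induction on $|J|$. There is a constant $c_J$, independent of $x$, $z$ and $S$, such that some $g\sqsubseteq2h$ with $|g|_S=0$ meets the requirements in $J$ and satisfies $\|g-h\|\le c_J\sigma$, where $\sigma=\Delta^{1/d_J}$. Note that $\sigma$ is bounded.

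Suppose first that $\gamma|h|_{A_i}^{d_i}\ge c_{J\setminus\{i\}}\sigma^{d_i}$ for some $i\in J$. The vector $g$ obtained for $J\setminus\{i\}$ satisfies $\|g-h\|\le c_{J\setminus\{i\}}\sigma^{d_i}$. By (12) it also meets requirement $i$. Since $\sigma^{d_i}\le c\sigma$, we are done in this case.

Otherwise $|h|_{A_i}\le c\sigma$ for all $i\in J$. This includes the case $J=\emptyset$. Consider the linear system

$$
\begin{aligned}
&g\sqsubseteq2h,\qquad |g|_S=0,\qquad |g|_{A_i}=0\quad(i\in J),\\
&G_i(z)\le b_i^Tg\le-G_i(x)\quad\text{for the constraints }i\in J.
\end{aligned} \tag{13}
$$

It has the solution $g=0$. Every solution meets the requirements in $J$, because the functions concerned change exactly by $\pm b_i^Tg$ under the steps $\pm g$.

The point $h$ violates (13) by at most $c\sigma$. For the first line, this follows from $\Delta\le c\sigma$ and the case assumption. For the second line, (4) shows that $b_i^Th$ is within $c\sigma$ of $(G_i(z)-G_i(x))/2$, which is the midpoint of the permitted interval. Only finitely many coefficient matrices occur in (13). Hoffman's bound therefore gives a solution with $\|g-h\|\le c_J\sigma$.

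For the set of all requirements we have $d_J=d\kappa_k$. $\square$

The exchange lets us move efficient points with a constant that is independent of how the objectives are weighted.

**Lemma 4.** *Let Assumption 2.1 hold, and let $1\le k\le m$. Let the components of $\Psi$ be non-negative linear combinations of objectives of the levels above $k$. Let $x,z\in X$ and $S\subseteq\mathcal A$, with $x$ efficient for $\Psi$ on $X(x,S)$. Then there is a point $x'$, efficient for $\Psi$ on $X(z,S)$, such that*

$$\|x'-x\|\le c\,|z-x|_S^{1/(d\kappa_k)}.$$

*The constant does not depend on $\Psi$, $S$, $x$ or $z$.*

*Proof.* We first approximate $x$ by minimizers of weighted sums. For $\theta,t>0$ put $\pi_t(s)=s+t\max\{0,s\}^2$, and let $\xi$ minimize

$$\sum_j\pi_t\big(\Psi_j(\xi)-\Psi_j(x)\big)+\theta\|\xi-x\|^2$$

on $X(x,S)$. The minimum is at most $0$. For fixed $\theta$ and $t\to\infty$, any cluster point $\xi'$ therefore satisfies $\Psi(\xi')\le\Psi(x)$. Efficiency gives equality, and then $\theta\|\xi'-x\|^2\le0$. So we can fix $t$ with $\|\xi-x\|\le\theta$.

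Put $w_j=\pi_t'(\Psi_j(\xi)-\Psi_j(x))\ge1$ and

$$\psi=\sum_jw_j\Psi_j+\theta\|\cdot-x\|^2.$$

This function is strictly convex. At $\xi$ it has the same directional derivatives as the function just minimized. Hence $\xi$ is its unique minimizer on $X(x,S)$. Let $\zeta$ be its unique minimizer on $X(z,S)$.

Apply Lemma 3 to $\xi$ and $\zeta$. The resulting $g$ satisfies $\xi+g\in X(x,S)$ and $\zeta-g\in X(z,S)$. The quadratic term of $\psi$ is voxelwise convex in the unit vectors, so

$$\psi(\xi+g)+\psi(\zeta-g)\le\psi(\xi)+\psi(\zeta).$$

Uniqueness forces $g=0$. Since $|\zeta-\xi|_S=|z-x|_S$, the estimate of Lemma 3 becomes

$$\|\zeta-\xi\|\le c\,|z-x|_S^{1/(d\kappa_k)}.$$

Let $\theta\to0$ along a sequence for which $\zeta$ converges. The limit $x'$ lies in $X(z,S)$ and satisfies the asserted bound.

Suppose that $x''\in X(z,S)$ dominates $x'$, and put $h=(x''-x')/2$. By Lemma 1, eventually $\zeta+h\in X(z,S)$ and

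$$\Psi(\zeta+h)-\Psi(\zeta)\le\tfrac12\big(\Psi(x'')-\Psi(x')\big)\le0.$$

As $w_j\ge1$, it follows that

$$\psi(\zeta+h)-\psi(\zeta)\le\frac12\sum_j\big(\Psi_j(x'')-\Psi_j(x')\big)+\theta(\operatorname{diam}X)^2.$$

The right side is negative for small $\theta$, contrary to the choice of $\zeta$. So $x'$ is efficient. $\square$

The special case $k=m$, $\Psi=0$ does not involve the objectives and reads

$$\operatorname{dist}(x,X(z,S))\le c\,|z-x|_S^{1/d}. \tag{14}$$

We can now prove the main result.

**Theorem 2.3.** *Let Assumption 2.1 hold. There are $c,\epsilon_*>0$ such that for all $\epsilon\in(0,\epsilon_*]^{m-1}$,*

$$d_H(X_\epsilon,X^*)+d_H(P_\epsilon,P)\le c\sum_{k<m,\ D_k>1}\epsilon_k^{\,1/(\kappa_k(D_k-1))}. \tag{15}$$

*If all $D_k$ equal 1, then $X_\epsilon=X^*$ for these $\epsilon$.*

*Proof.* We have $X^*\subseteq X_\epsilon$, and $f$ is Lipschitz on $X$. So it suffices to find a point of $X^*$ close to a given $x_0\in X_\epsilon$. We correct one level at a time.

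For $k<m$, let $S_k$ consist of the vectors $a$ and $b$ in the order representations of the objectives of the levels $1,\dots,k$. In particular, $S_0=\emptyset$. The blocks $f^1,\dots,f^k$ are constant on every slice for $S_k$. We construct $x_1,\dots,x_{m-1}$ such that the slices $Z_k=X(x_k,S_k)$ have two properties:

- (A) The point $x_k$ is efficient for $T_\epsilon f$ on $Z_k$.
- (B) For $k\ge1$, $Z_k=\{x'\in Z_{k-1}:f^k(x')\le f^k(x_k)\}$.

Property (A) holds for $k=0$, where $Z_0=X$. Assume that $x=x_{k-1}$ has been constructed.

*Choice of the slice.* Let $z$ minimize $\bar f^k$ on the compact convex set

$$W=\{x'\in Z_{k-1}:f^k(x')\le f^k(x)\}.$$

We claim that every $x'\in W$ with $f^k(x')\ge f^k(z)$ satisfies

$$|x'-z|_{S_k}\le c\,\big(\bar f^k(x')-\bar f^k(z)\big)^{1/e_k}. \tag{16}$$

Denote the difference in parentheses by $\eta'$. The midpoint of $x'$ and $z$ lies in $W$, so its value of $\bar f^k$ is at least $\bar f^k(z)$. Averaging (3) over the objectives of level $k$ then gives $|x'-z|_A^{e_k}\le c\eta'$ for each of their sets $A$. Each component of $f^k(x')-f^k(z)$ lies in $[0,n_k\eta']$, and $\eta'$ is bounded. So (4) gives $|b^T(x'-z)|\le c(\eta')^{1/e_k}$ for each of their vectors $b$. Finally, $|x'-z|_{S_{k-1}}=0$. This proves (16).

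If $x'\in Z_{k-1}$ and $f^k(x')\le f^k(z)$, then $f^k(x')=f^k(z)$ by minimality, and (16) gives $x'\in X(z,S_k)$. Conversely, $X(z,S_k)$ lies in $Z_{k-1}$, and $f^k$ is constant on it. Hence (B) holds for any choice of $x_k\in X(z,S_k)$.

*Size of the correction.* Let $\eta=\bar f^k(x)-\bar f^k(z)$. If $\eta=0$, then $x\in X(z,S_k)$ by (16), and we take $x_k=x$.

Suppose that $\eta>0$. By (14) and (16) there is $z'\in X(z,S_k)$ with $\|z'-x\|\le c\eta^{1/D_k}$. The vector $y=f(x)-f(z')$ lies in $C$, its first non-zero block is $k$, and $\bar y^k=\eta$. By (A) for $k-1$, it is not in $K_\epsilon$. Lemma 2 yields

$$\eta<m\epsilon_k\|y\|\le c\,\epsilon_k\,\eta^{1/D_k}.$$

If $D_k=1$, this is impossible for small $\epsilon_k$. If $D_k>1$, it gives

$$\|z'-x\|\le c\,\eta^{1/D_k}\le c\,\epsilon_k^{1/(D_k-1)}. \tag{17}$$

*Efficiency on the new slice.* On each slice for $S_k$, the function $T_\epsilon f$ differs by a constant from

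$$\Psi=T_\epsilon(0,\dots,0,f^{k+1},\dots,f^m).$$

Since $X(x,S_k)\subseteq Z_{k-1}$, the point $x$ is efficient for $\Psi$ on $X(x,S_k)$. Lemma 4 provides $x_k\in X(z,S_k)$ with property (A). By (16) and (17),

$$\|x_k-x_{k-1}\|\le c\,\eta^{1/(D_k\kappa_k)}\le c\,\epsilon_k^{1/(\kappa_k(D_k-1))}.$$

The constant is independent of $\epsilon$, because the constant in Lemma 4 is independent of $\Psi$.

*Conclusion.* It remains to show that $x_{m-1}\in X^*$. Suppose that $x'\in X$ and that $f(x_{m-1})-f(x')\in C\setminus\{0\}$ has first non-zero block $k$. We have $f^j(x_{m-1})=f^j(x_j)$ for $j<m$. So (B) gives successively $x'\in Z_1,\dots,Z_{\min\{k,m-1\}}$.

If $k<m$, block $k$ vanishes because $f^k$ is constant on $Z_k$, a contradiction. If $k=m$, the difference lies in $K_\epsilon$, contrary to (A). Hence $x_{m-1}\in X^*$, and summing the corrections proves (15). $\square$

No relation between the parameters $\epsilon_k$ is required. Each correction preserves (A) exactly, so later levels do not amplify the error of earlier ones.

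### 2.4 Solving problems with a non-convex upper level

Dose-at-volume values are order statistics of the voxel doses. They are Lipschitz but in general not convex. For upper level objectives of this kind, the preceding proof gives an explicit rule for choosing the parameters of $K_{\epsilon,\delta}$.

**Corollary 2.1.** *Let $m=2$. Assume parts (a) and (b) of Assumption 2.1 with $D=D_1>1$, and let $\phi$ be Lipschitz on $X$. Then*

$$\sup_{y\in P_{\epsilon,\delta}}\operatorname{dist}(y,P)\le c\,\epsilon^{1/(D-1)}/\delta.$$

*If $\delta$ and this bound tend to zero, then $d_H(P_{\epsilon,\delta},P)\to0$. If $U=1$, then $d_H(P_\epsilon,P)\le c\,\epsilon^{1/(D-1)}$.*

*Proof.* Let $y=(l,u)=f(x)\in P_{\epsilon,\delta}$. The derivation of (17) uses only the Lipschitz continuity of the upper level. It therefore applies to $(F,M_\delta\phi)$, uniformly in $\delta\le1$. We obtain $z'\in X$ such that $F(z')$ is non-dominated, $F(z')\le l$, and

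$$\|f(z')-y\|\le\tau:=c\,\epsilon^{1/(D-1)}.$$

Choose $(F(z'),u')\in P$ with $u'\le\phi(z')$. Then $v=u-u'$ satisfies $v\ge-\tau\mathbf 1$. If $\bar v\ge\tau/\delta$, then $v\in H_\delta\setminus\{0\}$ and $y$ is dominated. So $\bar v<\tau/\delta$, and $\|v\|\le U\bar v+2U\tau\le3U\tau/\delta$. This proves the bound.

The other half of the Hausdorff convergence is Theorem 2.2 i. For $U=1$, use $K_\epsilon=K_{\epsilon/2,1}$ and $P\subseteq P_\epsilon$. $\square$

## 3 Results

We now test the theorems on explicit problems. Convexity alone turns out to be insufficient for Hausdorff convergence, and the exponents in (15) are attained.

### 3.1 Convex cases without Hausdorff convergence

In both cases $X=\mathcal Y$ is compact and convex, and $f$ is the identity.

First let $L=1$ and $U=2$, and put

$$\mathcal Y=\operatorname{conv}\big(\{0\}\cup\{(t^2,-t,1):0\le t\le1\}\big).$$

The points with $l=0$ form the segment from $0$ to $(0,0,1)$, so $P=\{0\}$. The functional $l+\epsilon u_1$ is non-negative on $K_\epsilon$. Its unique minimizer on $\mathcal Y$ is $(\epsilon^2/4,-\epsilon/2,1)$. This point lies in $P_\epsilon$, and so $d_H(P_\epsilon,P)\ge1$ for every $\epsilon$.

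Every cone $C_{B(\mathcal E)}$ is contained in some $K_\epsilon$, so its front is also at Hausdorff distance at least 1 from $P$. The condition of Lemma 3 in [Schubert and Teichert, 2023] concerns pairs of lower level objectives and holds vacuously for $L=1$. Their Theorem 2.2 must therefore be read as a statement about the intersection of the fronts. By Theorem 2.2 above, the dilated cones do give Hausdorff convergence in this example.

Next let $L=2$ and $U=1$, and put

$$\mathcal Y=\operatorname{conv}\big(\{0\}\cup\{(t^2+t,\ t^2-t,\ 1):0\le t\le\tfrac14\}\big).$$

In the coordinates $(l_1-l_2)/2$ and $\bar l$, the lower level image is the convex hull of the parabolic arc $(t,t^2)$. Points above the arc are dominated by points on it, and points on the arc are mutually incomparable. So the arc is the lower level front. All its points are extreme, which gives

$$P=\{0\}\cup\{(t^2+t,\ t^2-t,\ 1):0<t\le\tfrac14\}.$$

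The coordinate $u$ takes exactly the values 0 and 1 on $P$. Every connected set therefore has Hausdorff distance at least $1/2$ from $P$. The front of a compact convex set for a closed proper cone with non-empty interior is connected [Naccache, 1978]. Hence $d_H(P_K,P)\ge1/2$ for every such cone $K$. In particular, $R\ne cl(P)$.

### 3.2 Worst case for the rate

The following construction combines two chains. The first is the chain of constraints familiar from error bounds, see [Wang and Pang, 1994]. The second is a chain of upper level objectives, which produces the factor $\kappa_k$.

**Theorem 3.1.** *Let $1\le k<m$ and $q,r\ge0$. Let $e,d_1,\dots,d_q$ each be 1 or a positive even integer, with $D=ed_1\cdots d_q>1$. Let $p_1,\dots,p_r\ge4$ be even, and put $\kappa=\prod_jp_j/2$. There is a convex polynomial problem satisfying Assumption 2.1 with $e_k=e$, $d=d_1\cdots d_q$ and $\kappa_k=\kappa$ such that*

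$$d_H(P_\epsilon,P)\ge c\,\epsilon_k^{1/(\kappa(D-1))}$$

*for all small $\epsilon_k$, whatever the other parameters are.*

*Proof.* For even $p\ge4$, a scalar $x$ and $w=(s,y)$, define

$$\Phi_p(x,s,y)=(x^2+\|w\|^2)^{p/2}+\|w\|^2+\tfrac17\big(x^2\|w\|^2-xsy\big). \tag{18}$$

We check that this polynomial is convex. The Hessian of the first term is at least $p|x|^{p-2}$ times the identity. Seven times the second derivative of $\Phi_p$ in a direction $(\alpha,\omega)\in\mathbb R\times\mathbb R^2$ is thus at least

$$2\|w\|^2\alpha^2-2(4|x|+1)\|w\|\,|\alpha|\,\|\omega\|+\big(14+7p|x|^{p-2}-|x|\big)\|\omega\|^2.$$

This expression is non-negative, because

$$(4|x|+1)^2+2|x|\le27\max\{1,x^2\}\le28+14p|x|^{p-2}.$$

The derivatives of $\Phi_p$ in $x$ and $y$ vanish at $x=y=0$. So for each fixed $s$, this point minimizes $\Phi_p$.

The problem has the variables $t_0,\dots,t_q$, $\xi_1,\dots,\xi_r$ and $s_1,\dots,s_r$, all in $[0,1]$. We write $\xi_0=t_q$. The further constraints are $t_i^{d_i}\le t_{i-1}$ for $i=1,\dots,q$. Level $k$ has the $L=2r+1$ objectives $t_0^e$, $s_j$ and $-s_j$. Level $k+1$ has the objectives

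$$\phi_0=-\xi_0,\qquad\phi_j=\Phi_{p_j}(\xi_j,s_j,\xi_{j-1})\quad(1\le j\le r),\qquad\phi_{r+1}=\xi_r.$$

Every other level has the single objective $0$.

Every point of $X^*$ has $t_0=0$, and hence $\xi_0=0$. For $t=0$ and fixed $s$, the choice $\xi=0$ minimizes all $\phi_j$ simultaneously. Thus $\phi_{r+1}=0$ on $X^*$.

We now construct a point $x^*\in X_\epsilon$. Feasible points satisfy $t_0^e\ge t_q^D$, with equality only if all constraints of the chain are active. For small $\epsilon_k$, the function $t_0^e/L-\epsilon_kt_q$ therefore has a unique minimizer $t^*$, and

$$\xi_0^*=t_q^*=(L\epsilon_k/D)^{1/(D-1)}.$$

Recursively, put $s_j^*=(\xi_{j-1}^*)^{1-2/p_j}$, and let $\xi_j^*$ be the unique minimizer of $\Phi_{p_j}(\cdot,s_j^*,\xi_{j-1}^*)$ on $[0,1]$.

Suppose that a feasible point has a value of $T_\epsilon f$ at most $T_\epsilon f(x^*)$. The components of level $k$ force $s=s^*$. The component belonging to $\phi_0$ forces $t=t^*$. Those belonging to $\phi_1,\dots,\phi_r$ then force $\xi_j=\xi_j^*$, one after another. Hence $x^*\in X_\epsilon$.

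To estimate $\xi_j^*$, put $p=p_j$ and $\rho=(\xi_{j-1}^*)^{2/p}$. The arguments $y=\rho^{p/2}$ and $s=\rho^{p/2-1}$ satisfy $y\le s\le\rho\le1$. For $0<\alpha\le1$ it follows that

$$\partial_x\Phi_p(\alpha\rho,s,y)\le\rho^{p-1}\Big(\alpha p\,3^{p/2-1}+\frac{4\alpha-1}7\Big).$$

This is negative for some $\alpha>0$ depending only on $p$. So $\xi_j^*\ge\alpha(\xi_{j-1}^*)^{2/p_j}$. By induction,

$$\phi_{r+1}(x^*)=\xi_r^*\ge c\,(\xi_0^*)^{1/\kappa},$$

which is the asserted lower bound.

By construction $\kappa_k\le\kappa$. Strict inequality would contradict (15) when the other parameters tend to zero. $\square$

### 3.3 Treatment planning case

Physical dose and the product of LET and dose are linear in the beamlet intensities, which we assume to be bounded. The underdose, overdose and generalized equivalent uniform dose functions used in [Schubert and Teichert, 2023] are then voxelwise convex. Theorem 2.1 ii gives Hausdorff convergence for every feasible model built from them.

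In their prostate model and their head and neck model, all objectives are convex quadratics. The constraints also contain terms $\max\{0,t_v\}^2$, where $t_v$ is affine in the intensities. We replace each such term by $s_v^2$, with a new bounded variable $s_v\ge0$ and the affine constraint $s_v\ge t_v$. This changes neither the feasible plans nor $\mathcal Y$.

Assumption 2.1 now holds with $e_1=2$, $\kappa_1=1$ and $d=2^q$, where $q$ is the number of nonlinear constraints. Theorem 2.3 gives

$$d_H(P_\epsilon,P)\le c\,\epsilon^{1/(2^{q+1}-1)}.$$

The exponent does not depend on the numbers of beamlets, voxels or objectives. If the constraints only bound minimum, maximum or mean doses in the usual way, they are affine and the error is $O(\epsilon)$. For the seven nonlinear constraints of the prostate model, the guaranteed exponent is only $1/255$. By Theorem 3.1, no better exponent holds for all convex quadratic problems with seven such constraints, although a particular case may converge much faster.

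## 4 Discussion

Monotone convergence of the approximate fronts needs no hypothesis once the cone is chosen as in (6). Hausdorff convergence depends on the problem. For two levels and compact image, the set $R$ describes what admissible cones can achieve, and convexity is neither necessary nor sufficient for $R=cl(P)$.

Under Assumption 2.1, the three kinds of functions enter the optimal exponent in different ways. The objectives of the level being corrected contribute their largest order. The constraints contribute the product of their orders. The objectives of higher levels contribute half their degrees, and nothing if they are voxelwise convex. For dose models, the worst-case rate is thus governed by the nonlinear constraints rather than by the number of objectives.

Our results have limitations. They concern the exact fronts for the approximation cones, so the error of the MCO algorithm has to be added. The constants depend on Hoffman constants of the data and are not computed. All levels carry the standard order, and Theorem 2.2 is restricted to two levels. It would be useful to find conditions, checkable on clinical data, under which most constraints can be left out of the product $d$.

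## References

[arXiv:2612.36997, 2026] Error bound for convex inequality systems via error-bound residual functions. Preprint, arXiv:2612.36997.

[Benson, 1978] Benson, H. P. (1978). Existence of efficient solutions for vector maximization problems. *Journal of Optimization Theory and Applications*, 26:569–580.

[Bochnak et al., 1998] Bochnak, J., Coste, M., and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

[Borwein et al., 2014] Borwein, J. M., Li, G., and Yao, L. (2014). Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM Journal on Optimization*, 24:498–527.

[Chen et al., 2024] Chen, P., Shi, X., Jiang, R., and Wang, J. (2024). Penalty-based methods for simple bilevel optimization under Hölderian error bounds. arXiv:2402.02155.

[Chen et al., 2025] Chen, L., Xiao, Q., Fukuda, E. H., Chen, X., Yuan, K., and Chen, T. (2025). Efficient first-order optimization on the Pareto set for multi-objective learning under preference guidance. arXiv:2504.02854.

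[Fliege and Vicente, 2006] Fliege, J. and Vicente, L. N. (2006). Multicriteria approach to bilevel optimization. *Journal of Optimization Theory and Applications*, 131:209–225.

[Henig, 1982] Henig, M. I. (1982). Proper efficiency with respect to cones. *Journal of Optimization Theory and Applications*, 36:387–407.

[Hochbaum and Shanthikumar, 1990] Hochbaum, D. S. and Shanthikumar, J. G. (1990). Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862.

[Hoffman, 1952] Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265.

[Naccache, 1978] Naccache, P. H. (1978). Connectedness of the set of nondominated outcomes in multicriteria optimization. *Journal of Optimization Theory and Applications*, 25:459–467.

[Ruuska et al., 2012] Ruuska, S., Miettinen, K., and Wiecek, M. M. (2012). Connections between single-level and bilevel multiobjective optimization. *Journal of Optimization Theory and Applications*, 153:60–74.

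[Schubert and Teichert, 2023] Schubert, M. and Teichert, K. (2023). Bi-level multi-criteria optimization to include linear energy transfer into proton treatment planning. Preprint of September 30, 2023, Optimization Online. A later version appeared in the *Journal of Multi-Criteria Decision Analysis* (2025).

[Sherali and Soyster, 1983] Sherali, H. D. and Soyster, A. L. (1983). Preemptive and nonpreemptive multi-objective programming: relationships and counterexamples. *Journal of Optimization Theory and Applications*, 39:173–186.

[Tseng, 2009] Tseng, P. (2009). Some convex programs without a duality gap. *Mathematical Programming*, 116:553–578.

[Unkelbach et al., 2016] Unkelbach, J., Botas, P., Giantsoudi, D., Gorissen, B. L., and Paganetti, H. (2016). Reoptimization of intensity modulated proton therapy plans based on linear energy transfer. *International Journal of Radiation Oncology, Biology, Physics*, 96:1097–1106.

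[Wang and Pang, 1994] Wang, T. and Pang, J.-S. (1994). Global error bounds for convex quadratic inequality systems. *Optimization*, 31:1–12.

[Yang, 2009] Yang, W. H. (2009). Error bounds for convex polynomials. *SIAM Journal on Optimization*, 19:1633–1647.

## 5 Appendix

### 5.1 Proof of Lemma 1

*Proof.* For i, suppose that $\psi$ is affine with slope $\sigma$ on some line with direction $v$. Its epigraph is closed and convex and contains a line with direction $(v,\sigma)$. The epigraph is therefore invariant under translation in this direction. So $\psi(x+tv)=\psi(x)+t\sigma$ for all $x$ and $t$.

Such directions form a subspace $V$, and $\sigma=b^Tv$ with $b=\nabla\psi(0)$. Let $A$ be a basis of $V^\perp$. Then $\psi(x)-b^Tx$ depends only on the values $a^Tx$ with $a\in A$. If $A$ is empty, there is nothing more to prove.

Otherwise let $\mu$ range over a compact set and $v$ over the unit vectors of $V^\perp$. The polynomial $Q(t)=\frac{d^2}{dt^2}\psi(\mu+tv)$ is non-negative, is not identically zero and has degree at most $d-2$. By compactness, the norm of its coefficient vector has a positive lower bound. For $\rho>0$ in a bounded range, equivalence of norms on polynomials of degree at most $d-2$ gives

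$$\psi(\mu+\rho v)+\psi(\mu-\rho v)-2\psi(\mu)=\rho^2\int_{-1}^1(1-|t|)\,|Q(\rho t)|\,dt\ge\gamma\rho^d.$$

Now take $\mu=(x+z)/2$, and let $\rho v$ be the orthogonal projection of $(z-x)/2$ onto $V^\perp$. This gives (3).

For ii, it suffices to treat a function with an order and a single term $\chi(a^Tx)$. Inequality (5) holds with $x$ in place of $x_j$, by convexity. If it is strict there, continuity proves the claim. So assume that equality holds.

If $\psi$ has an order, then (3) gives $|h|_A=0$. Both sides of (5) then equal $b^Th$.

For a single term, the case $a^Th=0$ is trivial, and by symmetry we may assume $a^Th>0$. Then $\chi$ is affine on $[a^Tx,a^Tz]$, say with slope $\sigma$. No difference quotient of $\chi$ on $(-\infty,a^Tz]$ exceeds $\sigma$. For large $j$ we have $a^T(x_j+h)\le a^Tz$. The left side of (5) is then at most $\sigma a^Th$, which equals the right side.

Finally, let $x_j,z\in X$, so that $x\in X$. If $G_i(x)=0$, then (5) gives $G_i(x_j+h)\le G_i(x_j)\le0$ for large $j$. If $G_i(x)<0$, then $G_i(x+h)<0$, and continuity applies. $\square$

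### 5.2 Proof of Lemma 2

*Proof.* The matrix of $T_\epsilon$ is non-negative, so $K_\epsilon$ contains the orthant. If $y$ has first non-zero block $k$, then $(T_\epsilon y)^k=\lambda_ky^k$. Hence $K_\epsilon\subseteq C$.

Let $y\in K_\epsilon$. The number $\sigma=\sum_{i\le j}\lambda_i\bar y^i$ is the mean of block $j$ of $T_\epsilon y$, so $\sigma\ge0$. Replace $\epsilon_j$ by $t\epsilon_j$ with $0<t\le1$. The blocks up to $j$ do not change. An entry $\rho\ge0$ of a later block becomes $(1-t)\sigma+t\rho\ge0$. Decreasing the parameters one at a time proves $K_\epsilon\subseteq K_{\epsilon'}$.

Finally, let $y\in C$ have first non-zero block $k$. The blocks of $T_\epsilon y$ up to $k$ are non-negative. Since $\lambda_j\le\epsilon_k\lambda_k$ for $j>k$, every later entry is at least $\lambda_k(\bar y^k-m\epsilon_k\|y\|)$. This proves the last claim. $\square$
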